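\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Can linear self-attention get stuck when it may choose
where to perform the logic?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A head of self-attention can store a function of two adjacent tokens in
its scores or in its values. Shin and Matzinger computed the zeros of the
gradient when this choice is made in advance, for independent tokens and
the square loss. We leave the choice to the head. Our model has no Softmax
and no causal mask. It has one-hot inputs, a real output, and a linear skip
term in place of the attention of a token to itself.

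Let the text be exchangeable with full support, and let the loss be smooth
and strictly convex in the prediction. If the weight matrices are block
diagonal, or if the loss is taken at one position, then for every target
each zero of the gradient is a global minimum or a strict saddle. For the
square loss, gradient flow on a rescaled objective then drives the loss to
zero from almost every initial value. If both restrictions are removed, bad
local minima can occur even for uniform independent tokens. They can also
occur, on exchangeable text, when the choice is made in advance.
\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that a head of self-attention may put a logical operation into its
scores, its values, or both. Can gradient descent get stuck, and where does
the operation end up? We study this for the task of Shin and Matzinger
\cite{SM}. A text is a sequence $X_1,\dots,X_M$ of categories, and the
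output at position $i$ should be a given function
$q^{\tt true}(X_{i-1},X_i)$. A small example shows that the two parts can
share the work.

\medskip
{\footnotesize
Take two categories, and ask whether $X_{i-1}\ne X_i$. Let position $i$
assign to position $j$ the score and the value
\[
W_{ij}=\one_{j=i-1}-\one_{X_j=X_i=1},\qquad
V_{ij}=\one_{j=i-1}-\one_{X_j=X_i=2}.
\]
For $j\ne i-1$, one of the two is zero. For $j=i-1$, the score says ``not
both $1$'' and the value says ``not both $2$''. Hence
$\sum_jV_{ij}W_{ij}=\one_{X_{i-1}\ne X_i}$. Each part has performed half of
an exclusive or.\par}

\medskip
In the second hand programmed solution of \cite{SM}, the table
$q^{\tt true}$ sits in the scores and the values find the neighbor. In the
third, the scores find the neighbor and the table sits in the value matrix,
which can be merged into the fully connected layer. The main result of
\cite{SM} treats these two wirings separately, for i.i.d.\ tokens and the
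square loss, and finds that the undesirable zeros of the gradient are
degenerate. (For positional scores it uses a one-hot target and also
considers Softmax.) A head which has the choice is examined there only by
experiment, and is seen to combine the two solutions.

We analyze the head which has the choice, in three versions defined in
Section~\ref{sec:hand}. Model A has block diagonal matrices and is trained
at any set of positions. Model B has arbitrary matrices and is trained at
one position. Model C has arbitrary matrices and is trained at all
positions.
\begin{itemize}
\item In Models A and B, every undesirable zero is a strict saddle. This
holds for every target, every exchangeable text with full support, and
every smooth strictly convex loss (Theorem~\ref{thm:main}).
\item With the wiring fixed, the same statement fails for a mixture of two
i.i.d.\ texts (Theorem~\ref{thm:wired}). So the freedom to choose removes
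bad local minima.
\item In Model C it fails for uniform i.i.d.\ text of suitable sizes and an
open set of targets (Theorem~\ref{thm:full}). So the restrictions in A and
B cannot both be dropped.
\item In Models A and B with the square loss, gradient flow on a rescaled
objective drives the loss to zero from almost every initial value
(Theorem~\ref{thm:flow}).
\end{itemize}
For targets with at least three values in each column, we also classify the
exact solutions of Model A. For the square loss and $M\ge4$, each kind
attracts an open set of initial values (Propositions~\ref{prop:all}
and~\ref{prop:which}).

Among later works, Zhang, Zhao, Gu and Cao \cite{ZZGC} prove convergence
for Softmax attention whose scores see only positions, with Gaussian tokens
and zero initialization. Ustaomeroglu and Qu \cite{UQ} prove convergence
for linear attention on the content of the tokens, starting from zero
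scores and positive values. Yau et al.\ \cite{Yau} learn linear attention
under any distribution by a convex relaxation, which may need $d^2$ heads
in dimension $d$. Gabet, Boursier and Boyer \cite{GBB} prove a strict
saddle theorem for a Softmax head that classifies a Gaussian mixture from
an infinite prompt. Cui et al.\ \cite{Cui} find competing positional and
semantic minima in a model with the value matrix fixed. We know of no
earlier theorem that excludes bad local minima for a single head whose
scores and values both see category and position. Unlike several of these
papers, we do not treat Softmax.

Our loss resembles the squared stress of distance geometry, with an
indefinite form in place of the Euclidean one. See \cite{Song,Cri,YZ} for
the Euclidean problem, whose results we do not use. Testing the Hessian
along directions that do not change the prediction to first order is a
familiar device from low-rank optimization \cite{BM}.

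\section{Hand programmed solutions which share the logic}\label{sec:hand}

\subsection{The model}
There are $N\ge2$ categories and $M\ge3$ positions. Put $n=M-1$ and
$m=M-2$. Throughout, \emph{the law of the text is invariant under
permutations of the positions, and every text has positive probability}.
Write $u_{rt}=q^{\tt true}(r,t)$ and $Y_i=u_{X_{i-1}X_i}$.

Let $\vec X_i\in\R^{N+M}$ consist of the one-hot codes of $X_i$ and of $i$.
The parameters are a value matrix $v$ and a score matrix $w$, both of size
$(N+M)\times(N+M)$, and a vector $b$. The matrix $w$ stands for the product
$k^\top q$ of the key and query matrices. The prediction is
\begin{equation}\label{model}
\hat Y_i=\sum_{j\ne i}V_{ij}W_{ij}+b^\top\vec X_i,\qquad
V_{ij}=\vec X_i^\top v\vec X_j,\qquad W_{ij}=\vec X_j^\top w\vec X_i .
\end{equation}
In \cite{SM}, a skip connection and a ReLU select the coordinates of the
attention output at which $\vec X_i$ has a one. As in the calculation of
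\cite[Section 3.3]{SM}, we select them directly. The term $j=i$ depends only
on $\vec X_i$, and we have replaced it by a linear skip term.
Corollary~\ref{cor:self} returns to this point.

For a nonempty set $I\subseteq\{2,\dots,M\}$, the loss is
\[
L=\frac1{|I|}\sum_{i\in I}E\big[\ell_{X_{i-1}X_i}(\hat Y_i)\big].
\]
Each $\ell_{rt}$ is $C^2$ and strictly convex, with minimum $0$ at
$u_{rt}$. The \emph{square loss} is $\ell_{rt}(y)=(y-u_{rt})^2$. Another
example is the excess cross-entropy for a binary label with log-odds
$u_{rt}$. Our three models are the following.
\begin{description}
\item[Model A.] The matrices $v,w$ are block diagonal, each with a category
block and a position block. The set $I$ is arbitrary.
\item[Model B.] The matrices are arbitrary, and $I$ has one element.
\item[Model C.] The matrices are arbitrary, and $I=\{2,\dots,M\}$.
\end{description}

An \emph{exact solution} is a point with $L=0$. A zero of the gradient is a
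\emph{second-order zero} if the Hessian is positive semidefinite there, and
a \emph{strict saddle} otherwise. A local minimum is \emph{bad} if it is
not global.

\subsection{A common form for Models A and B}
Call $(i,j)$, with $i\in I$ and $j\ne i$, a \emph{slot} of row $i$. It is
\emph{near} if $j=i-1$ and \emph{far} otherwise. Put $z_{ij}=(X_j,X_i)$.

For a nonempty set $T$ of categories, \emph{problem $(T,I)$} has the
following parameters: a vector $P_z\in\R^2$ for each pair $z=(r,t)$ with
$t\in T$, a vector $Q_{ij}\in\R^2$ for each slot, and a function $\beta$ on
$T\times I$ of the form $\beta_1(t)+\beta_2(i)$. Its prediction is
\[
\hat Y_i=\sum_{j\ne i}V_{ij}W_{ij}+\beta(X_i,i),\qquad
(V_{ij},W_{ij})=P_{z_{ij}}+Q_{ij}.
\]
Its loss is $\langle\ell_{X_{i-1}X_i}(\hat Y_i)\rangle$, where
\[
\langle f_i\rangle=\frac1{|I|}\sum_{i\in I}E[f_i\one_{X_i\in T}].
\]

Model A is problem $(\{1,\dots,N\},I)$. In Model B, the $N$ possible vectors
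$\vec X_i$ are linearly independent, so $\vec X_i^\top v$, $w\vec X_i$ and
$b^\top\vec X_i$ can be prescribed separately for each of them. Hence the
loss of Model B is the sum of the losses of the $N$ problems $(\{t\},I)$,
with separate parameters. In both cases the map to the new parameters is
linear and onto, so second-order zeros go to second-order zeros.

Adding a vector to all $P_z$ and subtracting it from all $Q_{ij}$ changes
nothing. We call the parameters \emph{centered} if $\sum_{ij}Q_{ij}=0$. For
$x,y\in\R^2$ we write
\[
\sigma x=(x_2,x_1),\qquad [x,y]=\sigma x\cdot y=x_1y_2+x_2y_1 .
\]

\subsection{All exact solutions}
The opening example extends to any target and any set $S$ of pairs. With
$z=z_{ij}$, take $b=0$ and
\begin{equation}\label{patch}
W_{ij}=\one_{j=i-1}+(u_z-1)\one_{z\in S},\qquad
V_{ij}=\one_{j=i-1}+(u_z-1)\one_{z\notin S}.
\end{equation}
Then $V_{ij}W_{ij}=u_z\one_{j=i-1}$. So the minimum of $L$ is zero in all
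three models, and each pair of categories can be assigned separately to the
scores or to the values.

\begin{proposition}\label{prop:all}
Suppose that $r\mapsto u_{rt}$ takes at least three values for each $t$.
Every exact solution of Model A is of one of three kinds.
\begin{enumerate}
\item Logic in the scores: $V_{ij}=\gamma\one_{j=i-1}$ for a constant
$\gamma$.
\item Logic in the values: $W_{ij}=\gamma\one_{j=i-1}$ for a constant
$\gamma$.
\item Shared logic:
$(V_{ij},W_{ij})=(f_{z_{ij}},g_{z_{ij}})+\one_{j=i-1}(a_1,a_2)$, where
$f_{rt}g_{rt}$ and $a_2f_{rt}+a_1g_{rt}-u_{rt}$ are functions of $t$ alone,
but neither $f$ nor $g$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
Shift so that $Q$ vanishes at one far slot, and write
$P_{rt}=(f_{rt},g_{rt})$. Changing one token at a time shows that
$f_{rt}g_{rt}$ and all the numbers $[P_{rt},Q_{ij}]-u_{rt}\one_{j=i-1}$ are
independent of $r$. If the differences $P_{rt}-P_{r't}$ span $\R^2$, then
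$Q$ vanishes on all far slots and is constant on the near slots. This is
the third kind.

Otherwise these differences are parallel. For each $t$ there are at least
three distinct points $P_{rt}$. For each far slot, their translates by
$Q_{ij}$ lie on a line and on a conic $x_1x_2=\text{const}$. The line must
then be a coordinate axis, and it is the same axis for all $t$ and all far
slots. Say that all far scores vanish. Then $g$ is constant, so the near
score in row $i$ is a constant $\gamma_i$. Since $\gamma_if_{rt}-u_{rt}$ is
independent of $r$, the $\gamma_i$ are equal. This is the second kind. The
other axis gives the first.
\end{proof}

\section{Zeros for gradient descent}\label{sec:zeros}
We first show that Models A and B have no bad local minima. We then show
that such minima can appear in a smaller model and in a larger one.

\subsection{The case where the head has the choice}

\begin{theorem}\label{thm:main}
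Consider Model A or B, with any target, any exchangeable text with full
support, and any loss as in Section~\ref{sec:hand}. Every zero of the
gradient is an exact solution or a strict saddle.
\end{theorem}

\begin{proof}
Take a second-order zero of problem $(T,I)$, with Hessian $H$. We may
assume that it is centered. Since $H$ is positive semidefinite,
\begin{equation}\label{null}
H(x,x)=0\quad\Longrightarrow\quad H(x,x')=0\text{ for all }x'.
\end{equation}

\emph{Step 1: averaging over positions.}
Absorb $\frac12\sum_j[Q_{ij},Q_{ij}]$ into $\beta(t,i)$. This is a smooth
invertible change of parameters, after which
\begin{equation}\label{affine}
\hat Y_i=\sum_{j\ne i}\Big(\tfrac12[P_{z_{ij}},P_{z_{ij}}]
+[P_{z_{ij}},Q_{ij}]\Big)+\beta(X_i,i).
\end{equation}
So for fixed $P$ the loss is convex in $(Q,\beta)$, and our point minimizes
it.

Consider the group that permutes the rows and the far slots within each
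row, sending near slots to near slots. By exchangeability, its action on
$(Q,\beta)$ preserves the loss. Hence the average $(\bar Q,\bar\beta)$ over
this group is also a minimizer. Here $\bar\beta$ depends only on $t$, and by
centering there is an $a\in\R^2$ with
\[
\bar Q_{ij}=d_{ij}a,\qquad
d_{ij}=\sqrt{n/m}\,\big(\one_{j=i-1}-1/n\big).
\]
Note that $\sum_{j\ne i}d_{ij}=0$ and $\sum_{j\ne i}d_{ij}^2=1$. By strict
convexity and full support, the two minimizers give the same $\hat Y_i$ on
every text with $X_i\in T$. Comparing texts that differ only at position
$j$ gives
\begin{equation}\label{same}
[P_{rt}-P_{r't},\,Q_{ij}-\bar Q_{ij}]=0
\end{equation}
for all $r,r'$, all $t\in T$ and all slots.

\emph{Step 2: the derivatives that must vanish.}
Let $R_i=\ell'_{X_{i-1}X_i}(\hat Y_i)$, and put
\[
\rho_z=\Big\langle R_i\sum_{j\ne i}\one_{z_{ij}=z}\Big\rangle,\qquad
e_z=\Big\langle R_i\sum_{j\ne i}d_{ij}\one_{z_{ij}=z}\Big\rangle .
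\]
The derivative in $\beta_1(t)$ gives $\langle R_i\one_{X_i=t}\rangle=0$.
Therefore
\begin{equation}\label{sum}
\boxed{\ \sum_r\rho_{rt}=0\quad\text{for each }t\in T.\ }
\end{equation}
By Step 1, the error $\hat Y_i-Y_i$ has the form
\begin{equation}\label{lin}
\sum_{j\ne i}\big(h_{z_{ij}}+d_{ij}g_{z_{ij}}\big)+c_{X_i}
\end{equation}
for some real numbers $h_z,g_z,c_t$. Convexity gives
$L\le\langle R_i(\hat Y_i-Y_i)\rangle=\rho\cdot h+e\cdot g$. So it suffices
to show that $\rho=e=0$.

\emph{Step 3: the differences $P_{rt}-P_{r't}$ do not span $\R^2$.}
Choose $\zeta\ne0$ such that $[P_{rt},\zeta]=k_t$ is independent of $r$.
For real $\mu,\nu$, move each $Q_{ij}$ in the direction
$(\mu+\nu d_{ij})\zeta$, and move $\beta(t,i)$ in the direction $-n\mu k_t$.
By \eqref{affine} the predictions stay fixed, so $H$ vanishes on this
direction. Its mixed derivative with a move of one $P_z$ in the direction
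$\xi$ is $(\mu\rho_z+\nu e_z)[\zeta,\xi]$. By \eqref{null} this is zero for
all $\mu,\nu,\xi$. Hence $\rho=e=0$.

\emph{Step 4: the differences span $\R^2$.}
Now \eqref{same} gives $Q_{ij}=d_{ij}a$, and the derivative in $P_z$ gives
\begin{equation}\label{first}
\boxed{\ \rho_zP_z+e_za=0.\ }
\end{equation}
Let $H_z$ be the block of $H$ belonging to $P_z$. Call $\xi$ \emph{silent}
for $z$ if $[P_z,\xi]=[a,\xi]=0$. Moving $P_z$ in a silent direction does
not change any prediction to first order. Therefore
\begin{equation}\label{silent}
H_z(\xi,\xi')=\rho_z[\xi,\xi']\qquad\text{for silent $\xi$ and all $\xi'$.}
\end{equation}

Suppose $a\ne0$, and choose $\xi\ne0$ with $[a,\xi]=0$. By \eqref{first},
this one vector is silent for every $z$ with $\rho_z\ne0$. Hence
$\rho_z[\xi,\xi]\ge0$ for all $z$. By \eqref{sum} these numbers add up to
zero, so they all vanish. If some $\rho_z\ne0$, then \eqref{null} and
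\eqref{silent} give $[\xi,\xi']=0$ for all $\xi'$, which is impossible. So
$\rho=0$, and \eqref{first} gives $e=0$.

Suppose $a=0$. If $\rho_z\ne0$, then $P_z=0$ and every $\xi$ is silent, so
$H_z$ is indefinite by \eqref{silent}. Hence $\rho=0$. Each $z$ has a silent
$\xi\ne0$, and $H_z(\xi,\xi)=0$. The mixed derivative of this direction
with a move of $a$ in the direction $\alpha$ is $e_z[\xi,\alpha]$. By
\eqref{null}, $e_z=0$.
\end{proof}

\begin{corollary}\label{cor:self}
Under the same assumptions, keep the term $j=i$ in \eqref{model}.
\begin{enumerate}
\item Theorem~\ref{thm:main} remains true if $b^\top\vec X_i$ is replaced
by an arbitrary trainable function of $(X_i,i)$.
\item Model B has no bad local minimum even if the skip term is removed.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof above applies without change when $\beta$ is an arbitrary
function on $T\times I$, and such a function absorbs the term $j=i$. This
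gives (1). In Model B, for each value of $X_i$, the term $j=i$ is the
product of two numbers that can be chosen independently of the other terms.
It therefore plays the role of $\beta$. Multiplication $\R^2\to\R$ is an
open map, so a local minimum gives a local minimum of each problem
$(\{t\},I)$. This gives (2).
\end{proof}

\subsection{The case where the wiring is fixed}
Fixing either wiring leads to the model of \cite[Section 3.3]{SM},
\begin{equation}\label{wired}
\hat Y_i=\sum_jv_{ij}\,q(X_j,X_i),
\end{equation}
with trainable $v_{ij}$ and $q(r,t)$.

\begin{theorem}\label{thm:wired}
Let $N=3$. Choose one of the laws $(\frac12,\frac16,\frac13)$ and
$(\frac16,\frac12,\frac13)$ by a fair coin, and draw the tokens
independently from it. There is a target such that, for all large $M$, the
model \eqref{wired} with the square loss has a bad local minimum. This holds
with or without the term $j=i$, and with or without the skip term.
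\end{theorem}

\begin{proof}
Given $X_i=3$, the coin is still fair. For a function $\phi$ on the
categories, let $\|\phi\|^2$ be the average of its variances under the two
laws. Then
\[
\mathrm{Var}\Big(\sum_{j\ne i}\phi_j(X_j)\,\Big|\,X_i=3\Big)
=\sum_{j\ne i}\|\phi_j\|^2
+\Big(\sum_{j\ne i}\frac{\phi_j(1)-\phi_j(2)}6\Big)^2 .
\]
The functions modulo constants form a Euclidean plane under $\|\cdot\|$.
Choose orthonormal coordinates in which $(\phi(1)-\phi(2))/6$ is $D$ times
the first coordinate, with $D>0$.

Take $u_{rt}=0$ for $t\ne3$. Let $u_{\cdot3}$ have coordinates $(1,1)$ and
satisfy $\sum_ru_{r3}=0$. If $q(\cdot,3)$ has coordinates $x$, then
$L\ge\Gamma(x)/3$, where
\[
\Gamma(x)=\min_{c_0,\dots,c_m}\Big\{|c_0x-(1,1)|^2+|x|^2\sum_{j=1}^mc_j^2
+D^2\Big(x_1\sum_{j=0}^mc_j-1\Big)^2\Big\}.
\]
Equality is attained for each $x$. Indeed, take $q(\cdot,t)=0$ for $t\ne3$
and $\sum_rq(r,3)=0$, put the optimal $c_j$ in the slots of each row with
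$c_0$ in the near slot, and set $v_{ii}=0$ and $b=0$. So it suffices to find
a local minimum of $\Gamma$ with positive value.

For $x\ne0$, the function $\Gamma$ is continuous and invariant under
scaling. On the segment $x=(-s,1)$, $0\le s\le1$, we have
\[
\Gamma(-s,1)\ge\frac{(1+s)^2}{1+s^2}\ge1,\qquad
\Gamma(0,1)\ge1+D^2,\qquad\Gamma(-1,1)\ge2 .
\]
Fix $s>0$ with $(1+s)^2<\min(2,1+D^2)$. Taking $c_0=1$ and
$c_j=-(1+1/s)/m$ for $j\ge1$ gives
\[
\Gamma(-s,1)\le(1+s)^2+(1+s^2)(1+1/s)^2/m .
\]
For large $m$, the minimum over the segment is therefore attained in its
interior. By scale invariance it is a local minimum in the plane, and its
value is at least $1$.
\end{proof}

\subsection{The case of arbitrary matrices at all positions}
In Model C, even and odd positions can use opposite wirings. This is exact
for a special target, and we show that it becomes a trap when the target is
perturbed.

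\begin{theorem}\label{thm:full}
Let $N\ge10$ be even, let $M\ge5$ be odd, and let the tokens be independent
and uniform. For a nonempty open set of targets, Model C with the square
loss has a bad local minimum.
\end{theorem}

\begin{proof}
Write $Z_{ti}(r,j)$ for $(V_{ij},W_{ij})$ when $X_i=t$ and $X_j=r$. Model C
produces exactly those $Z$ which are sums of functions of $(t,r)$, $(t,j)$,
$(i,r)$ and $(i,j)$. Let $\mathcal E$ be the space of pairs $(Z,\beta)$, and
let $F$ send such a pair to its predictions. Then $F$ is polynomial and
$L=\|F-Y\|^2$, where $\|f\|^2=|I|^{-1}\sum_iEf_i^2$. It suffices to find a
bad local minimum in $\mathcal E$.

\emph{Step 1: a curve of exact solutions.}
Give half of the categories the sign $\epsilon_t=1$ and the others the sign
$\epsilon_t=-1$. Take nonzero numbers $y_1,\dots,y_N$ with at least seven
distinct values, such that $y_1=y_2\ne\pm1$ and $y_3=y_4=-2$. We choose
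$y_1$ in Step 3. Let
\[
u=u_{rt}=y_r^{\epsilon_t}.
\]
Let $\tau_i$ be the identity for even $i$ and $-\sigma$ for odd $i$. Both
maps preserve the product of the two coordinates. For $s>0$ define
$\theta_s$ by
\[
Z_{ti}(r,j)=\tau_i\big(su,\ s/u+\one_{j=i-1}/s\big),\qquad\beta=-ns^2 .
\]
This lies in $\mathcal E$, because
$-\sigma(u,1/u)=(u,1/u)-(y_r+1/y_r)(1,1)$. The products are
$s^2+u\one_{j=i-1}$, so $F(\theta_s)=Y$.

\emph{Step 2: the kernel of the derivative $J_s$ of $F$ at $\theta_s$.}
Take an element of the kernel, and write $\dot Z_{ti}=\tau_i(\phi,\psi)$.
Fix $t$ and $i$. Changing $j$ adds to $(\phi,\psi)$ a vector independent of
$r$. At a far slot, $\phi/u+u\psi$ must be independent of $r$. Since
$1,u,1/u$ are linearly independent functions of $r$, the pair is the same
at all far slots. Denote it by $(\phi_{ti},\psi_{ti})$.

At the near slot the pair is $(\phi_{ti}+\alpha,\psi_{ti}+\gamma)$, and
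$\phi_{ti}+s^2(\gamma u+\alpha/u)$ must be independent of $r$. So there are
constants $a_k=a_k(t,i)$ with $(\alpha,\gamma)=-(a_3,a_1)/s^2$ and
\[
\phi_{ti}=a_1u+a_2+a_3u^{-1},\qquad
\psi_{ti}=a_4u^{-1}-a_2u^{-2}-a_3u^{-3}.
\]

The difference $\dot Z_{ti}(r,j)-\dot Z_{t'i}(r,j)$ is a function of $r$
plus a function of $j$, neither depending on $i$. The function of $j$ is
constant on the far slots $\{3,\dots,M\}$ of row $2$ and on the far slots
$\{1,\dots,M-2\}$ of row $M$. These sets overlap, so it is constant. Hence
$a_1(t,i)$ is independent of $t$.

Two rows $i,i'$ of opposite parity share a far slot, and there
$\dot Z_{ti}-\dot Z_{ti'}$ is independent of $t$. So
\begin{multline*}
\phi_{ti}+\psi_{ti'}=a_1(t,i)u+a_2(t,i)+\big(a_3(t,i)+a_4(t,i')\big)u^{-1}\\
-a_2(t,i')u^{-2}-a_3(t,i')u^{-3}
\end{multline*}
is independent of $t$. Compare $t,t'$ of opposite signs. We get two linear
combinations of $y^{-3},\dots,y^3$ which agree at seven points, so their
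coefficients agree. The powers $\pm2$ and $\pm3$ give $a_2=a_3=0$
everywhere. The powers $\pm1$ then give $a_4(t',i')=a_1(t,i)$.

Thus $(a_1,a_4)$ is one constant pair on the even rows and the reversed
pair on the odd rows. This pair determines $\dot Z$, and $\dot Z$ determines
$\dot\beta$. Fix one entry of $Z$ at a far slot of an even row, and let
$\mathcal E_1\subset\mathcal E$ be the subspace, of codimension two, where
this entry is $(0,0)$. We have shown that $J_s$ is injective on
$\mathcal E_1$. Varying $s$ and rescaling $(V,W)\mapsto(pV,W/p)$ give two
independent elements of the kernel. So $J_s\mathcal E_1=J_s\mathcal E$.

\emph{Step 3: a perturbation of the target.}
For $k\in\{1,3\}$ let $\chi_k(r)=\one_{r=k}-\one_{r=k+1}$. Put $U=U^1+U^3$,
where
\[
U^k_i=c_k\,\chi_k(X_{i-1})\,\one_{\epsilon_{X_i}=1}.
\]
We compute $\Phi(s)=\mathrm{dist}(U,J_s\mathcal E)^2$.

Exchanging the categories $k$ and $k+1$ in all $X_j$ with $j\ne i$ is an
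isometry of the space of predictions. It corresponds to the same exchange
in the argument $r$ of $Z$, which fixes $\theta_s$. So it preserves
$J_s\mathcal E$. Each $U^k$ is odd under its own exchange and even under the
other. Hence the two squared distances add, and the best approximation of
$U^k$ comes from an odd variation:
\[
\dot\beta=0,\qquad
\dot Z_{ti}(r,j)=s\,\chi_k(r)\,\tau_i(\phi_{ti},\psi_{ti}).
\]
Here $\phi_{ti},\psi_{ti}$ are now numbers, and
$\tau_i(\phi_{ti},\psi_{ti})$ must be a function of $t$ plus a function of
$i$. With $u=y_k^{\epsilon_t}$, put
\[
G=s^2(\phi/u+u\psi),\qquad K=G+\phi-c_k\one_{\epsilon_t=1}.
\]
The squared error is $2/N$ times the average of $mG^2+K^2$ over $(t,i)$.

This convex problem is invariant under permutations of $t$ that keep the
signs. It is also invariant under permutations of $i$ that keep or exchange
the two parity classes, which have equal size. By averaging, we may assume
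that $(\phi,\psi)$ depends only on the sign of $t$. The constraint then
says that $\phi+\psi$ is the same for both signs. With $\mu=s^{-2}$,
\[
\phi+\psi=(1-u^{-2})(K+c_k\one_{\epsilon_t=1})+(\mu u^{-1}-1+u^{-2})G .
\]
So we minimize $N^{-1}\sum_\pm(mG_\pm^2+K_\pm^2)$ under one affine
constraint. The Cauchy--Schwarz inequality gives
\[
\Phi(s)=\sum_{k\in\{1,3\}}\frac{\omega_k}{\Delta(y_k,\mu)},\qquad
\omega_k=\frac{c_k^2(1-y_k^{-2})^2}N,
\]
where
\[
\Delta(y,\mu)=\sum_{x=y,\,1/y}
\Big((1-x^2)^2+\frac{(\mu x-1+x^2)^2}m\Big).
\]
Through $c_1,c_3$ we can prescribe any positive $\omega_1,\omega_3$. Take
$\omega_3=1$. We have
\[
\partial_\mu\Delta(-2,\mu)=\frac2m\Big(\frac{17}4\mu-\frac{45}8\Big)<0
\quad(\mu\le1),\qquad
\lim_{y\to1}\Delta(y,\mu)=\frac{2\mu^2}m .
\]
For small $\omega_1$, the function $m\omega_1/(2\mu^2)+1/\Delta(-2,\mu)$ is
therefore smaller at $\mu=1/2$ than at $\mu=1$. It is also smaller at
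$1/2$ than at some $\mu_0\in(0,1/2)$. Now take $y_1\ne1$ close enough to
$1$. On the interval $\mathcal S=[1,\mu_0^{-1/2}]$, the continuous function
$\Phi$ then has a positive minimum, which is smaller than both endpoint
values.

\emph{Step 4: the local minimum.}
Use the target $Y+\eta U$, which is again a function of $(X_{i-1},X_i)$. By
Step 2 and compactness, there are $c,\delta>0$ such that
\[
\|F(\theta_s+x)-Y\|\ge c|x|\qquad
(s\in\mathcal S,\ x\in\mathcal E_1,\ |x|\le\delta).
\]
For fixed $s$, comparison with $x=0$ shows that a minimizer of the loss
over $|x|\le\delta$ has $|x|=O(\eta)$. Since
$F(\theta_s+x)=Y+J_sx+O(|x|^2)$, the minimum is $\eta^2\Phi(s)+O(\eta^3)$,
uniformly in $s$. On $|x|=\delta$ the loss stays bounded away from zero as
$\eta\to0$.

So for small $\eta>0$, the minimum of $L$ over the cylinder
$\mathcal S\times\{|x|\le\delta\}$ is positive and smaller than its minimum
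over the boundary. Both strict inequalities persist for all nearby targets.
Finally, $(s,x)$ and the rescaling factor $p>0$ are coordinates on an open
subset of $\mathcal E$, since the fixed entry of $Z$ determines $s$ and
$p$. The loss does not depend on $p$. Hence a minimizer on the cylinder is a
local minimum in $\mathcal E$, and it is bad by \eqref{patch}.
\end{proof}

\section{Learning $v,w,b$}
From now on we use the square loss and Model A or B.
Theorem~\ref{thm:main} does not prevent the weights from running to
infinity. We control them by a penalty, and show that a small penalty
creates no substantial trap.

For problem $(T,I)$, shift the parameters so that they are centered, and put
\[
\Omega=\sum_z|P_z|^2+\frac1{|I|}\sum_{ij}|Q_{ij}|^2 .
\]
In Model B, add these quantities over the $N$ problems. Thus $\Omega$ is a
quadratic form in $v,w$. It is a weight decay, applied after the mean of the
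position weights has been moved into the category weights.

\subsection{Zeros of the penalized loss}

\begin{lemma}\label{lem:pen}
There is a constant $C$, independent of the target and of $\lambda>0$, such
that every second-order zero of $L+\frac\lambda2\Omega$ satisfies
\[
L\le C\lambda(\Omega+\lambda).
\]
\end{lemma}

\begin{proof}
It suffices to treat problem $(T,I)$, with centered parameters and in the
form \eqref{affine}. For fixed $P$, the penalized loss is strictly convex in
$(Q,\beta)$ and invariant under the group in the proof of
Theorem~\ref{thm:main}. So $Q_{ij}=d_{ij}a$, the function $\beta$ depends
only on $t$, and $\Omega=\sum_z|P_z|^2+|a|^2$.

Let $\Psi(h,g,c)$ be the loss when \eqref{lin} is used as the prediction.
It is a convex quadratic function with minimum zero, and its Hessian does
not depend on the target. At our point $L=\Psi$, with
\[
h_z=\tfrac12[P_z,P_z],\qquad g_z=[P_z,a],\qquad c=\beta,
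\]
and $\nabla\Psi=(\rho,e,0)$. Hence $L\le C'\eta^2$, where $\eta$ is the
largest of the numbers $|\rho_z|,|e_z|$. Let $\Lambda$ be the largest
eigenvalue of the Hessian of $\Psi$, and put $D=2\Lambda\Omega+\lambda$. We
show that $\eta^2\le C_N\lambda D$, with $C_N$ depending only on $N$. We may
assume that $\eta^2>\lambda D$.

Equation \eqref{sum} still holds, and \eqref{first} becomes
\begin{equation}\label{firstpen}
(\rho_z+\lambda\sigma)P_z=-e_za .
\end{equation}
Put $S_z(\xi)=2\Lambda([P_z,\xi]^2+[a,\xi]^2)+\lambda|\xi|^2$, so that
$0\le S_z(\xi)\le D|\xi|^2$. Move $P_z$ in the direction $\xi$ and $a$ in
the direction $\alpha$. Bounding the second derivative from above gives
\begin{equation}\label{second}
0\le S_z(\xi)+\rho_z[\xi,\xi]+2e_z[\xi,\alpha]+D|\alpha|^2 .
\end{equation}
With $\alpha=0$ and $\xi=(1,\pm1)$ we get $|\rho_z|\le D$. Applying
\eqref{second} to the pair $(\xi+\alpha,0)$ then gives
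\[
0\le2S_z(\xi)+\rho_z[\xi,\xi]+2\rho_z[\xi,\alpha]+3D|\alpha|^2 .
\]
Minimizing the last two inequalities over $\alpha$, we obtain
\begin{equation}\label{key}
\max(\rho_z^2,e_z^2)\,|\xi|^2\le3D\big(2S_z(\xi)+\rho_z[\xi,\xi]\big).
\end{equation}

Let $z_0$ attain $\eta$, and put $\rho_*=|\rho_{z_0}|$. Then
$\eta|a|\le(\rho_*+\lambda)\sqrt\Omega$. This is clear if $\eta=\rho_*$, and
follows from \eqref{firstpen} otherwise. Since $\eta^2>\lambda D$,
\begin{equation}\label{asmall}
2\Lambda|a|^2\le(\rho_*+\lambda)^2/\lambda .
\end{equation}
If $\rho_*\le2N\lambda$, take a unit vector $\xi$ with $[P_{z_0},\xi]=0$.
Then $S_{z_0}(\xi)\le((2N+1)^2+1)\lambda$, and \eqref{key} gives the claim.

Suppose $\rho_*>2N\lambda$. By \eqref{sum} there is a $z_1$ with
$\rho_{z_0}=-k\rho_{z_1}$ and $0<k\le N$. Take a unit vector $\xi$ with
$[a,\xi]=0$. For $z\in\{z_0,z_1\}$ put
\[
\xi_z=\xi+(\lambda/\rho_z)\sigma\xi,\qquad\text{so that}\quad
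\tfrac12\le|\xi_z|\le\tfrac32 .
\]
By \eqref{firstpen}, $[P_z,\xi_z]=0$. Also
$|[a,\xi_z]|\le N\lambda|a|/\rho_*$, so \eqref{asmall} gives
$2\Lambda[a,\xi_z]^2\le4N^2\lambda$. Finally,
$\rho_z[\xi_z,\xi_z]\le\rho_z[\xi,\xi]+3\lambda$. With $K=8N^2+8$,
inequality \eqref{key} for $\xi_z$ becomes
\[
\max(\rho_z^2,e_z^2)\le12D\big(\rho_z[\xi,\xi]+K\lambda\big).
\]
For $z_1$ this gives $-\rho_{z_1}[\xi,\xi]\le K\lambda$, and hence
$\rho_{z_0}[\xi,\xi]\le NK\lambda$. For $z_0$ it then gives
$\eta^2\le12(N+1)K\lambda D$.
\end{proof}

\subsection{Convergence from almost every initial value}
The gradient flow of a function $f$ is $\dot\theta=-\nabla f(\theta)$, in
the original parameters $\theta=(v,w,b)$. For analytic $f\ge0$ it exists
for all positive times. We use three known facts.
\begin{itemize}
\item[(F1)] Near each point $\theta^*$, we have
$|\nabla f|\ge c|f-f(\theta^*)|^\vartheta$ for some $c>0$ and
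$\vartheta\in(0,1)$. A trajectory with an accumulation point converges to a
zero of the gradient. This is due to \L ojasiewicz; see \cite{AMA}.
\item[(F2)] The initial values whose trajectories converge to a strict
saddle form a null set. This is the theorem of \cite{Lee} on unstable fixed
points of local diffeomorphisms, applied to the time-one map.
\item[(F3)] A semialgebraic family of nonempty sets has a semialgebraic
selection. A semialgebraic function of $\lambda>0$ is $C^1$ for small
$\lambda$, and near $0$ it vanishes or is asymptotic to a nonzero multiple
of a power of $\lambda$ \cite{DM}.
\end{itemize}

\begin{theorem}\label{thm:flow}
Consider Model A or B with the square loss. Fix any target and any
exchangeable text with full support. There are positive constants
$C,\gamma,\lambda_0,\kappa_0$ with the following properties.
\begin{enumerate}
\item For $0<\lambda\le\lambda_0$ and almost every initial value, the
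gradient flow of $L+\frac\lambda2\Omega$ converges to a point with
$L\le C\lambda^\gamma$.
\item For $0<\kappa\le\kappa_0$ and almost every initial value, $L\to0$
along the gradient flow of $L\cdot(1+\Omega)^\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both objectives depend on $\theta$ through the linear map to the centered
parameters $(P,Q,\beta)$. The component of $\theta$ in the kernel of this
map is constant along the flow. Bounds on $\Omega$ and $L$ bound
$(P,Q,\beta)$, and hence bound $\theta$ along a trajectory.

(1) Every trajectory is bounded, so it converges by (F1). By (F2), the
limit is a second-order zero for almost every initial value. In view of
Lemma~\ref{lem:pen}, it remains to bound $\lambda\Omega$.

Let $h(\lambda)$ be the supremum of $\min(1,\lambda\Omega)$ over all zeros
of the gradient of $L+\frac\lambda2\Omega$. Such zeros exist, because this
function attains its minimum. The function $h$ is semialgebraic. By (F3)
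there are zeros $\theta(\lambda)$, depending in a $C^1$ way on small
$\lambda$, with $\lambda\Omega\ge h(\lambda)/2$. The penalized loss at
$\theta(\lambda)$ is nonnegative, and its derivative in $\lambda$ is
$\Omega/2\ge h(\lambda)/(4\lambda)$. So $h(\lambda)/\lambda$ is integrable
at $0$. By (F3), $h(\lambda)=O(\lambda^\gamma)$ for some $\gamma\in(0,1]$.
For small $\lambda$ this gives $\lambda\Omega=O(\lambda^\gamma)$ at every
zero.

(2) If $\Omega\to\infty$, then $L\to0$, because the objective does not
increase. Otherwise the trajectory has an accumulation point and converges.
Outside a null set of initial values, the limit is a second-order zero.
Suppose that $L>0$ there, and let $\lambda$ be the value of
$2\kappa L/(1+\Omega)$ at this point.

The point is a second-order zero of $\log L+\kappa\log(1+\Omega)$. Replace
both logarithms by their tangent lines. This gives a larger function with
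the same value and gradient at the point. So the point is a second-order
zero of $L+\frac\lambda2\Omega$.

Along $(\sqrt s\,v,\sqrt s\,w,sb)$ the penalized loss is convex in $s\ge0$
and stationary at $s=1$. Hence $L\le L(0)$, the loss at zero weights. With
the constant $C$ of Lemma~\ref{lem:pen},
\[
L\le C\lambda(\Omega+\lambda)\le C\big(2\kappa+4\kappa^2L(0)\big)L .
\]
For small $\kappa$ this is impossible.
\end{proof}

\subsection{Which solution is learned?}
Without a penalty, the place of the logic depends on the initial value.

\begin{proposition}\label{prop:which}
Consider Model A with the square loss, $M\ge4$, and a target as in
Proposition~\ref{prop:all}. For each of the three kinds of exact solution,
there is a nonempty open set of initial values from which the gradient flow
of $L$ converges to a solution of that kind.
\end{proposition}

\begin{proof}
Let $\theta^*$ be an exact solution. By (F1), while a trajectory started at
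$\theta_0$ stays near $\theta^*$, its length is at most
$L(\theta_0)^{1-\vartheta}/(c(1-\vartheta))$. So trajectories that start
close enough to $\theta^*$ converge to exact solutions as close to
$\theta^*$ as we wish. It remains to find, for each kind, a solution near
which all exact solutions are of that kind.

The first two kinds are closed sets, so any shared solution will do. One is
given by \eqref{patch}, with $S$ a single pair for which $u_z\ne1$. For the
second kind, take $W_{ij}=\one_{j=i-1}$ and $V_{ij}=u_{z_{ij}}$, and add $1$
to the position weight of the value at one far slot. This is still exact.
In the other two kinds, the $m\ge2$ far slots of a row carry the same value
function, so these kinds do not occur nearby. Exchanging $V$ and $W$ treats
the first kind.
\end{proof}

\section{Conclusion}
In Models A and B, on exchangeable text with full support, a head which may
choose where to perform the logic has no bad local minimum. This can fail
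when the wiring is fixed, and also when arbitrary matrices are shared by all
positions. The logic can be divided between scores and values pair by pair,
and under the assumptions of Proposition~\ref{prop:which} shared solutions
attract open sets of initial values. This agrees with the combination
observed in \cite{SM}, although those experiments also use normalization
and a ReLU layer, which we have not analyzed.

We have not shown that the gradient flow of $L$ itself, with no penalty or
rescaling, converges from almost every initial value. We also leave open the
corresponding questions for Softmax and for Markov text.

\end{document}
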